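# LOCO-STaMP: Built-in LOCO Inference with Optimal Prediction over Exponentially Many Feature Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive minipatch ensembles use their out-of-bag losses twice: to decide which features to use, and to build confidence intervals for leave-one-covariate-out (LOCO) importance. The existing coverage theory needs a sample size exponential in the number of adaptive rounds and gives no guarantee on prediction. We determine how much an ensemble can learn from the observations that also evaluate it. Our method, LOCO-STaMP, weights $L$ candidate learners by a convex program that gives each candidate its own temperature. For arbitrary bounded learners, arbitrary distributions, and smooth strongly convex losses, it *matches the best candidate at the minimax rate* $\log L/N$. Its *uncorrected Wald intervals have asymptotically exact coverage*, with the width of $N$ fresh test points, whenever $\log L=o(\sqrt N)$, minipatches have $n=O(\sqrt N)$ rows, and the score variance is bounded below. No stability, margin, or correct specification is assumed. The threshold is sharp: for such minipatches and $\log L\gg\sqrt N$, no weighting rule can guarantee both consistent prediction and valid built-in intervals. Rules that share one feature sampling distribution across minipatches, including LOCO-AdaMP, already fail when $\log L\gg\sqrt{N/n}$.

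## 1 Introduction

A practitioner with one data set usually wants both an accurate model and a reliable account of which features that model needs. Accuracy calls for a search over feature sets. The search favors models that were lucky on the data, and this distorts any later evaluation on the same data. This paper asks whether that distortion is a necessary cost of predicting well.

**LOCO Importance.** Let $Z_i=(X_i,Y_i)$, $i\in[N]$, be i.i.d. from $P$, with $X_i\in\mathbb R^M$ and empirical measure $P_N$. Write $\nu g=\int g\,d\nu$, let $\ell(f)$ denote the function $(x,y)\mapsto\ell(y,f(x))$, and let $R(f)=P\ell(f)$. Suppose an algorithm returns $\mu$, and returns $\mu^{\setminus G}$ when the features in $G\subset[M]$ are withheld. The LOCO importance of $G$ (Lei et al., 2018) is
$$\Delta_G=R(\mu^{\setminus G})-R(\mu).\tag{1}$$

**Challenges in Reusing Data.** Data splitting gives valid inference for (1), but divides the sample between learning and evaluation (Rinaldo et al., 2019). LOCO-MP (Gan et al., 2022) avoids the split by using out-of-bag losses of an ensemble whose features are sampled uniformly. LOCO-AdaMP (Cheng and Zheng, 2026) also lets those losses guide the feature sampling. For arbitrary bounded learners, its coverage theorem requires
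$$N\sigma^2\gg m^{8(T-1)}n^2\log(MN)\tag{2}$$
and a condition on the sampling path. Here $T$ is the number of rounds, $(n,m)$ is the minipatch size, and $\sigma^2$ is the score variance. That paper leaves open the predictive risk, other losses, groups of features, and simultaneous inference.

The difficulty is that the two goals pull against each other. Coverage is proved by showing that the weights barely react to the data. Optimal prediction requires them to react to very small differences in loss.

### 1.1 Main Contributions

We show that optimal prediction and uncorrected inference are compatible, and we find the point at which they cease to be.

- In Section 2, we introduce self-tempered minipatch (STaMP) ensembles. The weights solve a convex program with no tuning parameter.
- In Section 3, we prove an oracle inequality with the optimal remainder $\log L/N$. We also prove that the built-in LOCO estimate of the same ensemble is asymptotically an i.i.d. average. This gives Wald intervals and finite-sample simultaneous intervals, for features or groups, in regression and classification.
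- In Section 4, we prove that the threshold $\log L\asymp\sqrt N$ cannot be improved by any weighting of small minipatches. A lower threshold applies to every scheme with the architecture of LOCO-AdaMP.

### 1.2 Related Work

The closest works are Gan et al. (2022), who also treat data-driven minipatch sizes, and Cheng and Zheng (2026). Liu and Zheng (2026) study adaptive minipatch sampling for feature selection. Our analysis of the non-adaptive part of the ensemble uses the stability arguments of Bayle et al. (2020) and Soloff et al. (2024).

The rate $\log L/N$ is optimal for matching the best of $L$ predictors (Tsybakov, 2003). It is attained by the star algorithm (Audibert, 2007) and by Q-aggregation (Dai et al., 2012; Lecué and Rigollet, 2014; Mourtada et al., 2023). Those results bound excess risk and do not justify evaluation on the data that set the weights. Our objective modifies Q-aggregation. It borrows weighted entropies (Bubeck et al., 2019) and shifted entropies (Buchbinder et al., 2014) from online algorithms. Its analysis draws on localization (Catoni, 2007) and offset processes (Liang et al., 2015). Averaging hold-out procedures over splits appears in Rigollet and Tsybakov (2007) and Maillard et al. (2021).

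Post-selection methods usually change the interval, through simultaneity (Berk et al., 2013), conditioning (Andrews et al., 2024; Bakshi et al., 2026), or a stability correction (Zrnic and Jordan, 2023). Zhang et al. (2024) obtain normality from leave-one-out exponential weights with a common temperature. Du et al. (2026) quantify how selection invalidates cross-validation standard errors. We leave the interval unchanged and design the learner. We know of no earlier rule that has both the optimal aggregation rate and valid uncorrected intervals for arbitrary, exponentially long lists.

## 2 LOCO Inference for Self-Tempered Minipatch Ensembles

### 2.1 Background: Minipatch Ensembles

Fix a list of candidates $(H_k,F_k)$, $k\in[L]$, each consisting of a base learner and a feature set. The main example is one learner paired with every feature set of size at most $m$, so that $\log L\lesssim m\log M$. The list may also range over algorithms and tuning parameters. Randomized learners are run with a fixed seed.

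For a row set $I\subset[N]$ of size $n\le N/2$, let $\mu_{I,k}$ be the fit of $H_k$ to rows $I$ and features $F_k$. We allow $n=0$, in which case the candidates are fixed functions. Let $\mathrm{Ave}_I$ denote the average over all such row sets, and let $P_{I^c}$ be the empirical measure of the out-of-bag rows. Appendix A treats finitely many sampled row sets.

### 2.2 Background: Existing Aggregation Rules

Standard ways of learning weights invalidate the evaluation even for short lists.

**Example 1.** Let $Y$ and $L=\lfloor N^{3/4}\rfloor$ features be independent random signs. Take squared loss, $f_k(x)=x_k$, and $f=\sum_kp_kf_k$. Stacking ($\gamma=1$) and Q-aggregation ($\gamma=1/2$) minimize, over the simplex,
$$\gamma P_N\ell(f)+(1-\gamma)\sum_kp_kP_N\ell(f_k)=\text{const}+\gamma P_Nf^2-2P_N(yf).$$
Since $L=o(N)$, the empirical Gram matrix converges to the identity in operator norm. Fix $z>0$. A positive fraction of the features have $P_N(yx_k)\ge z/\sqrt N$, and uniform weights on them give $P_Nf^2=O_P(1/L)$. Hence, with probability tending to one, the minimizer satisfies
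$$R(f)-P_N\ell(f)=2P_N(yf)-(P_N-P)f^2\ \ge\ 2P_N(yf)-\gamma P_Nf^2\ \ge\ z/\sqrt N.$$
As $z$ is arbitrary, the usual interval for the prediction error has coverage tending to zero.

### 2.3 Built-in LOCO Inference: LOCO-STaMP

Suppose the loss has second derivative at least $2\kappa$ in the prediction, so that $\kappa=1$ for squared loss. Put
$$a=\frac\kappa2,\qquad D=1+\log(1+L),\qquad \phi(x)=x\Big\{2-\frac{\log(1+Lx)}{D}\Big\}.$$
Given predictors $f_1,\dots,f_L$, a distribution $\nu$, and a probability vector $p$, define
$$f_p=\frac{\sum_k\phi(p_k)f_k}{\sum_k\phi(p_k)},\qquad J_\nu(p)=\sum_kp_k\,\nu\ell(f_k)-a\sum_k\phi(p_k)\,\nu(f_k-f_p)^2.\tag{3}$$
The function $J_\nu$ is convex (Appendix A). The *$\nu$-aggregate* is $f_p$ at its minimizer, with ties broken by least Euclidean norm.

The choice $\phi(x)=x$ would give Q-aggregation for squared loss. The logarithm in $\phi$ adds an entropy penalty whose strength for candidate $k$ is proportional to $\nu(f_k-f_p)^2/D$. Thus each candidate's temperature is set by its disagreement with the ensemble.

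**Algorithm 1 (LOCO-STaMP).** The inputs are the data, the list, $n$, a level $\alpha$, and a group $G$ that at least one candidate avoids.

1. For each $I$, let $\hat f_I$ be the $P_{I^c}$-aggregate of $\mu_{I,1},\dots,\mu_{I,L}$.
2. Set $\mu=\mathrm{Ave}_I\hat f_I$ and $\mu_{-i}=\mathrm{Ave}_{I\not\ni i}\hat f_I$.
3. Repeat both steps on the sublist $\{k:F_k\cap G=\emptyset\}$ to obtain $\mu^{\setminus G}$ and $\mu_{-i}^{\setminus G}$.
4. Let $\bar\Delta_G$ and $\hat\sigma_G$ be the sample mean and standard deviation of the scores $\ell(Y_i,\mu^{\setminus G}_{-i}(X_i))-\ell(Y_i,\mu_{-i}(X_i))$.
5. Output $\mu$ and $\hat{\mathbb C}_G=[\bar\Delta_G\pm z_{\alpha/2}\hat\sigma_G/\sqrt N]$.

Every member of $\mu_{-i}$ uses $Z_i$ to choose its weights. We make no correction for this.

### 2.4 Discussion on the Inferential Target

The reduced model in Step 3 is exactly what the algorithm returns without the features in $G$. Our target is therefore the original quantity (1). LOCO-AdaMP instead retains sampling probabilities that were learned with those features present. Step 3 solves for new weights but refits no base learner.

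## 3 Prediction and Coverage Guarantees

### 3.1 Theoretical Statement

**Assumption 1 (Bounded predictions).** All $\mu_{I,k}$ take values in $[-1,1]$.

**Assumption 2 (Loss).** For every $y$, the map $u\mapsto\ell(y,u)$ satisfies $|\ell'|\le A$ and $0<2\kappa\le\ell''\le A$ on $[-1,1]$.

Assumption 2 covers squared loss with bounded responses and logistic loss. Throughout, $N\ge8$, constants $C$ depend only on $(A,\kappa)$, and $\|\cdot\|_t$ is the $L^t$ norm of a random variable.

**Theorem 1 (Prediction Guarantee).** *Under Assumptions 1–2, for every $t\ge1$,*
$$\Big\|\big(R(\mu)-\mathrm{Ave}_I\min_kR(\mu_{I,k})\big)_+\Big\|_t\le\frac{CtD}{N}.$$

To state the coverage result, let $f_I^*$ be the $P$-aggregate of $\mu_{I,1},\dots,\mu_{I,L}$. It depends only on the rows in $I$. Define
$$\bar\mu=\mathbb Ef_I^*,\qquad w=\mathbb EP(f_I^*-\bar\mu)^2\le1,$$
and define $\bar\mu^{\setminus G}$ and $w^{\setminus G}$ likewise from the sublist. Put
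$$h_G=\ell(\bar\mu^{\setminus G})-\ell(\bar\mu),\qquad\sigma_G^2=\mathrm{Var}\,h_G(Z),\qquad w_G=\max(w,w^{\setminus G}).$$

**Theorem 2 (Coverage Guarantee).** *Under Assumptions 1–2,*
$$\mathbb E\big|\bar\Delta_G-\Delta_G-(P_N-P)h_G\big|\le C\,\frac{D+\sqrt{nw_GD}}{N}.\tag{4}$$
*If $\sigma_G>0$, then*
$$\big|\mathbb P(\Delta_G\in\hat{\mathbb C}_G)-(1-\alpha)\big|\le C\sqrt\varrho,\qquad\varrho=\frac{D+\sqrt{nw_GD}}{\sigma_G\sqrt N}.$$
*When $\varrho\to0$, the interval is asymptotically as wide as the Wald interval from $N$ independent test observations.*

Three cases show the scope of these results.

- **Arbitrary learners.** Since $w_G\le1$, coverage holds whenever $N\sigma_G^2\gg D^2+nD$. Compared with (2), there is no exponential factor and no path condition, and $n^2$ becomes $n$. Ties between candidates are allowed.
- **Large minipatches.** Suppose that in each of the two lists the best fit has expected excess risk at most $\epsilon_N$, relative to the best $[-1,1]$-valued function of the available features. Then $w_G\le\epsilon_N/\kappa$, by (9) below and strong convexity. So $n=\lfloor N/2\rfloor$ is allowed if $\epsilon_ND+D^2/N=o(\sigma_G^2)$.
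- **Fixed candidates.** For $n=0$, the predictor solves one convex program on all the data, and its training losses give valid intervals. An example is a grid of clipped $s$-sparse linear predictors, with $D\lesssim s\log(MN)$. No linear model or design condition is needed.

The next result requires no lower bound on the variance, so it includes noise features.

**Theorem 3 (Simultaneous Coverage).** *Suppose Assumptions 1–2 hold. Let $\mathcal G$ be a fixed family of groups and let $t=\log(5|\mathcal G|/\alpha)$. With probability at least $1-\alpha$,*
$$|\bar\Delta_G-\Delta_G|\le\hat\sigma_G\sqrt{\frac{2t}N}+\frac{Ct(D+n)}N\qquad\text{for all }G\in\mathcal G.$$

These intervals remain valid for groups selected from $\mathcal G$ after seeing the data.

### 3.2 Proof Sketch

This subsection explains the argument informally. Complete proofs are in Appendix B.

**Why one temperature is not sufficient.** Exponential weights at temperature $\tau$ can lose $\tau D$ in risk. Among candidates at squared distance $v$ from one another, they overfit by about $v/(N\tau)$. Optimal prediction suggests $\tau\asymp1/N$, while coverage suggests $\tau\gg N^{-1/2}$.

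**Main idea: paying for entropy with diversity.** Averaging candidates at squared distance $v$ lowers the risk by order $v$, because the loss is strongly convex. This gain pays for the temperature $\tau=v/D$. At that temperature the overfitting is $D/N$, whatever $v$ is. Objective (3) makes this choice for every candidate at once and remains convex. The result is our key lemma.

**Lemma 1 (Reusing the weighting sample).** *Suppose Assumption 2 holds. Let $f_1,\dots,f_L$ be fixed $[-1,1]$-valued functions and let $\hat P$ be the empirical measure of $r$ i.i.d. observations from $P$. Let $\hat f$ and $f^*$ be the $\hat P$- and $P$-aggregates. Let $\psi(z,u)$ be any fixed function that is $1$-Lipschitz in $u$, and write $\psi(f)(z)=\psi(z,f(x))$. For all $t\ge1$, each of the following has $L^t$ norm at most $CtD/r$:*
$$\text{(a) }(\hat P+P)(\hat f-f^*)^2,\qquad\text{(b) }(\hat P-P)\{\psi(\hat f)-\psi(f^*)\},\qquad\text{(c) }\big(R(\hat f)-\min_kR(f_k)\big)_+.$$

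In these respects an arbitrary list behaves like a regular parametric model of dimension $D$. Part (b) applies to any prespecified Lipschitz diagnostic, including ones unrelated to the training loss.

**From one row set to the ensemble.** Given the rows in $I$, the base fits are fixed and the other rows are i.i.d. Lemma 1 therefore lets us replace $\hat f_I$ by $f_I^*$. The latter form an ordinary subsampled ensemble, whose out-of-bag error is controlled by a Hoeffding decomposition.

## 4 Limits of Built-in Inference

A *weighting rule* replaces Step 1 by $\hat f_I=\sum_kQ_I(k)\mu_{I,k}$. The probability vectors $Q_I$ may depend arbitrarily on $I$, on all the data, and on external randomness. The rule is *shared* if $Q_I$ does not depend on $I$. With complete averaging in its last round, LOCO-AdaMP is a shared rule, whatever its update formula and number of rounds.

We compare with $R^\circ=\min_k\mathrm{Ave}_IR(\mu_{I,k})$, which is an easier benchmark than the one in Theorem 1.

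**Theorem 4 (Impossibility).** *Take squared loss with $|Y|\le1$. There is a universal $c>0$ with the following property. Suppose that either*

*(a) $\log L/\max(n,\sqrt N)\to\infty$ and all weighting rules are allowed, or*

*(b) $n=o(N)$, $\log L/\sqrt{N/n}\to\infty$, and only shared rules are allowed.*

*Then there are lists of $L$ candidates satisfying Assumption 1 such that, for every sequence of allowed rules and every fixed $z$,*
$$\inf_P\ \mathbb P\Big(R(\mu)\le R^\circ+c\ \text{ and }\ |\bar\Delta_{\{1\}}-\Delta_{\{1\}}|\le z/\sqrt N\Big)\longrightarrow0.$$

For $n=O(\sqrt N)$, Theorems 1, 2, and 4 give a dichotomy. If $\log L=O(\sqrt N)$, one rule has both optimal prediction and a root-$N$ accurate built-in estimate. If $\log L\gg\sqrt N$, such an estimate is incompatible even with consistent prediction. Part (b) shows that our weights must vary with the row set.

Beyond the threshold, one can withhold each observation from the weights that predict it. This is the usual remedy, and our lemmas show that it works throughout the range $\log L=o(N)$ when $n=o(N)$ and the variance is bounded below.

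**Corollary 1.** *Suppose Assumptions 1–2 hold and $2n\le\lfloor N/2\rfloor$. Run Steps 1–2 within every set of $\lfloor N/2\rfloor$ rows, and use the resulting predictors as the members of an ensemble indexed by these sets. Form its out-of-bag intervals as in Algorithm 1. Then Theorem 1 holds unchanged. Theorem 2 holds with $\sqrt{D+nw_G}$ in place of $D+\sqrt{nw_GD}$, and with $h_G$ formed from the means of the new members.*

## 5 Discussion

Selection bias is not a necessary cost of rate-optimal prediction. With up to $\exp\{o(\sqrt N)\}$ candidates, the same losses can set the weights and measure feature importance without correction.

Our guarantees concern a new ensemble and do not give a risk bound for LOCO-AdaMP itself. The number of base fits is linear in $L$, so listing all feature sets is expensive unless $m$ is small. We have not optimized constants or run experiments. It remains open whether the term $\sqrt{nw_GD}$ in (4) is necessary, and whether the list can be searched efficiently under structural assumptions.

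## A Additional Algorithmic Details

**Properties of $\phi$.** On $[0,1]$,
$$\phi'(x)=2-\frac1D\Big\{\log(1+Lx)+\frac{Lx}{1+Lx}\Big\}\in[1,2],\qquad-\phi''(x)\ge\frac1{D(x+1/L)}.$$
Hence $s(p):=\sum_k\phi(p_k)\in[1,2]$. Define
$$b(x,y)=\phi(y)+\phi'(y)(x-y)-\phi(x),\qquad\mathrm{kl}(x,y)=x\log(x/y)-x+y.$$
Integrating the two derivative bounds gives
$$D^{-1}\,\mathrm{kl}(x+1/L,\,y+1/L)\le b(x,y)\le|x-y|.\tag{5}$$

**Convexity.** For any function $f$, expanding squares around $f_p$ gives
$$J_\nu(p)=\sum_kp_k\nu\ell(f_k)-a\sum_k\phi(p_k)\nu(f_k-f)^2+a\,s(p)\,\nu(f_p-f)^2.\tag{6}$$
So $J_\nu(p)$ is the maximum over $f$ of the first two terms. These are convex in $p$, and therefore so is $J_\nu$.

**Optimality conditions.** For a probability vector $q$, put
$$g_k^q=\ell(f_k)-\ell(f_q)-a\phi'(q_k)(f_k-f_q)^2.$$
Taking $f=f_q$ in (6) yields the exact expansion
$$J_\nu(p)-J_\nu(q)=\sum_k(p_k-q_k)\nu g_k^q+a\sum_kb(p_k,q_k)\,\nu(f_k-f_q)^2+a\,s(p)\,\nu(f_p-f_q)^2.\tag{7}$$
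The last two terms are of second order in $p-q$. If $q$ is a minimizer, it follows that
$$\sum_k(p_k-q_k)\,\nu g_k^q\ge0\quad\text{for all }p.\tag{8}$$
Thus $\nu g_k^q$ equals its minimum value $\lambda$ for every $k$ in the support of $q$. Average over that support with weights $\phi(q_k)/s(q)$. Strong convexity of the loss and $a\phi'\le\kappa$ give $\lambda\ge0$. Since $\phi'\ge1$, we conclude that
$$\nu\ell(f_q)+a\,\nu(f_k-f_q)^2\le\nu\ell(f_k)\quad\text{for every }k.\tag{9}$$

**Finitely many row sets.** Suppose the averages use $K$ i.i.d. uniform row sets, with empty averages set to zero. Given the data, each out-of-bag prediction averages a binomial number of i.i.d. bounded terms, with success probability at least $1/2$. All predictions therefore have mean squared Monte Carlo error at most $C/K$. Hence $\bar\Delta_G$, $\Delta_G$, and $\hat\sigma_G$ change by at most $C/\sqrt K$ in $L^1$, and the expected risk grows by at most $A/K$. Coverage is preserved if $K\gg N/\sigma_G^2$.

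## B Proofs of Main Theoretical Results

### B.1 Definitions and Notations

Subtracting $\ell(y,0)$ from the loss changes no statement, so we may assume $|\ell|\le A$ in the upper bounds.

Consider a family $(f_I)$ of predictors and a fixed function $\bar f$. Write $f=\mathrm{Ave}_If_I$ and $f_{-i}=\mathrm{Ave}_{I\not\ni i}f_I$, and define
$$\mathcal E=\frac1N\sum_i\ell(Y_i,f_{-i}(X_i))-R(f)-(P_N-P)\ell(\bar f),$$
$$V=\frac1N\sum_i(f_{-i}-\bar f)^2(X_i)+P(f-\bar f)^2.$$
Counting pairs $(I,i)$ with $i\notin I$ gives, for any functions $g_I$,
$$\frac1N\sum_i\mathrm{Ave}_{I\not\ni i}\,g_I(Z_i)=\mathrm{Ave}_IP_{I^c}g_I.\tag{10}$$
We also use Bernstein's inequality in moment form. For a mean of $r$ i.i.d. terms with $|g|\le\beta$,
$$\|(\hat P-P)g\|_t\le C\big(\sqrt{tPg^2/r}+\beta t/r\big).\tag{11}$$

### B.2 Proofs of Theorems 1–3 and Corollary 1

Besides Lemma 1, we need two lemmas. All three are proved in Section B.4.

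**Lemma 2 (Non-adaptive ensembles).** *Let $f_I$ be the output of one $[-1,1]$-valued learner on the rows in $I$, where $|I|=n\le N/2$. Let $\bar f=\mathbb Ef_I$ and $w=\mathbb EP(f_I-\bar f)^2$. Then, for $t\ge1$,*
$$\mathbb E|\mathcal E|\le\frac{C\sqrt{nw}}N,\qquad\mathbb EV\le\frac{Cnw}N,\qquad\|\mathcal E\|_t+\|V\|_t\le\frac{Ctn}N.$$

**Lemma 3 (Self-tempered ensembles).** *For the family $(\hat f_I)$ with $\bar f=\bar\mu$, and for $t\ge1$,*
$$\mathbb E|\mathcal E|\le\frac{C(D+\sqrt{nwD})}N,\qquad\mathbb EV\le\frac{C(D+nw)}N,\qquad\|\mathcal E\|_t+\|V\|_t\le\frac{Ct(D+n)}N.$$

**Proof of Theorem 1.** Convexity gives $R(\mu)\le\mathrm{Ave}_IR(\hat f_I)$. Apply Lemma 1(c) conditionally on the rows in $I$, with $r=N-n\ge N/2$, and use the triangle inequality. ∎

**Proof of Theorem 2.** Let $(\mathcal E,V)$ and $(\mathcal E',V')$ be the quantities in Lemma 3 for the full list and the sublist. By definition,
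$$\bar\Delta_G-\Delta_G=(P_N-P)h_G+\mathcal E'-\mathcal E.\tag{12}$$
This proves (4).

Let $\tilde\sigma$ be the sample standard deviation of the $h_G(Z_i)$. Standard deviation is a seminorm and the loss is Lipschitz, so
$$|\hat\sigma_G-\tilde\sigma|\le C\sqrt{V+V'}.\tag{13}$$
Since $h_G$ is bounded, $\mathrm{Var}(\tilde\sigma^2)\le C\sigma_G^2/N$. Therefore $\mathbb E|\tilde\sigma-\sigma_G|\le C/\sqrt N$, and Lemma 3 gives $\mathbb E|\hat\sigma_G/\sigma_G-1|\le C\varrho$.

We may assume $\varrho\le1/4$. By Markov's inequality, outside an event of probability $C\sqrt\varrho$, both $|\hat\sigma_G/\sigma_G-1|$ and $\sqrt N|\mathcal E'-\mathcal E|/\sigma_G$ are at most $\sqrt\varrho$. The Berry–Esseen error for the first term of (12) is at most $C/(\sigma_G\sqrt N)\le C\varrho$. The coverage bound follows.

Finally, the standard deviation of $\ell(\mu^{\setminus G})-\ell(\mu)$ under $P$ is also within $C\sqrt{V+V'}$ of $\sigma_G$. This proves the claim about width. ∎

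**Proof of Theorem 3.** Theorem 4 of Maurer and Pontil (2009), applied on both sides, states that for $g$ with values in $[0,1]$ and sample standard deviation $\tilde\sigma$,
$$|(P_N-P)g|\le\tilde\sigma\sqrt{2t/N}+\frac{7t}{3(N-1)}$$
with probability at least $1-4e^{-t}$. Apply this to a rescaling of $h_G$. By Lemma 3 and Markov's inequality for the $t$th moment,
$$|\mathcal E|+|\mathcal E'|+V+V'\le Ct(D+n)/N$$
with probability at least $1-e^{-t}$. Substitute into (12) and (13), and take a union bound over $\mathcal G$. ∎

**Proof of Corollary 1.** The prediction bound follows from Theorem 1 within each half-sample and convexity. By the bound on $\mathbb EV$ in Lemma 3, each new member has variance at most $C(D+nw_G)/N$. Lemma 2, with row sets of size $\lfloor N/2\rfloor$, then gives
$$\mathbb E|\mathcal E|\le C\sqrt{D+nw_G}/N,\qquad\mathbb EV\le C(D+nw_G)/N$$
for both lists. Use these bounds in the proof of Theorem 2. ∎

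### B.3 Proof of Theorem 4

We take $Y\in\{-1,1\}$ and one discrete feature. One candidate uses no feature and predicts zero. The others use feature 1 and are indexed by $s\in\{-1,1\}^d$, where $2^d<L$, with repetitions as needed. Such a list can also be realized by one learner on different feature sets: append constant features $x_j\equiv j$, from which the learner reads $s$, and let it predict zero when feature 1 is absent.

The reduced model is zero. Thus $\Delta_{\{1\}}=Ph=1-R(\mu)$, where $h(x,y)=2y\mu(x)-\mu(x)^2$.

Draw $P$ from a Dirichlet prior with mean $U$ and total parameter $\Lambda$. It suffices to bound the probability in the theorem under the joint law of $P$ and the data. The posterior is Dirichlet with mean $\tilde P=(NP_N+\Lambda U)/(N+\Lambda)$. Given the data and the rule's randomness, $h$ is fixed and $|h|\le3$. So $Ph$ has posterior mean $\tilde Ph$ and posterior variance at most $9/N$. Hence
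$$P_Nh-\Delta_{\{1\}}=\frac{\Lambda}{N+\Lambda}(P_N-U)h+O_P(N^{-1/2})=\frac\Lambda N(\tilde P-U)h+O_P(N^{-1/2}).\tag{14}$$

**Part (a).** Let $d=\lfloor\log_2(L-1)\rfloor$ and $\Lambda=2d$, and let $U$ be uniform on $[d]\times\{-1,1\}$. Candidate $s$ predicts $s_x/2$. The masses of $P$ are normalized i.i.d. standard exponentials, so the law of large numbers gives
$$\min_sR(\mu_{I,s})=\frac54-\sum_x|P(x,1)-P(x,-1)|\ \to\ \frac34$$
in probability.

On the event $R(\mu)\le R^\circ+1/8$, we therefore have $\tilde Ph\ge1/8-o_P(1)$. Also $Uh\le0$. For every weighting rule, $|\mu_{-i}-\mu|\le2n/N$, because only a fraction $n/N$ of the row sets contain $i$. Thus $|\bar\Delta_{\{1\}}-P_Nh|\le8n/N$. Since $d\gg\max(n,\sqrt N)$, equation (14) gives, on that event,
$$\bar\Delta_{\{1\}}-\Delta_{\{1\}}\ge\Big(\frac14-o_P(1)\Big)\frac dN\gg N^{-1/2}.$$

**Part (b).** Choose $d$ with $2^d<L$ and $\sqrt{N/n}\ll d\ll N/n$. Let $U$ put mass $1/2$ on $(0,1)$ and mass $1/(4d)$ on each point of $[d]\times\{-1,1\}$. Take $\Lambda=4dn=o(N)$.

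Let $\epsilon>0$ be a small universal constant and set $s_0=0$. Candidate $s$ predicts $\epsilon^2s_x$ at $x\in[d]$. At $x=0$ it predicts $\epsilon S_{I,s}$, clipped to $[-1,1]$, where
$$S_{I,s}=n^{-1/2}\sum_{i\in I}Y_is_{X_i}.$$
The zero candidate is the case $s=0$. Put $\theta_s=\mathrm{Ave}_IS_{I,s}=\sqrt nP_N(ys_x)$, and note that $\mathrm{Ave}_IS_{I,s}^2\le\theta_s^2+1$.

*Size of the fluctuations.* For $x\in[d]$, write $P(x,y)=\Gamma_{x,y}/\Gamma$. Here the $\Gamma_{x,y}$ are i.i.d. Gamma$(n)$, and the total mass satisfies $\Gamma=4dn\{1+O_P((dn)^{-1/2})\}$. The difference $\Gamma_{x,1}-\Gamma_{x,-1}$ has second moment $2n$ and fourth moment at most $24n^2$. By Hölder's inequality, its mean absolute value lies in $[\sqrt{n/3},\sqrt{2n}]$. Moreover $\mathbb E|\Gamma_{x,y}-n|\le\sqrt n$, and
$$\mathbb E\sum_{x,y}|P_N(x,y)-P(x,y)|\le\sqrt{(2d+1)/N}=o(n^{-1/2}).$$
Since $d\to\infty$, Chebyshev's inequality shows that, with probability tending to one,
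$$\frac18\le\max_s\theta_s=\max_s|\theta_s|\le1,\qquad\sum_{x\in[d],\,y}|P_N(x,y)-U(x,y)|\le n^{-1/2}.\tag{15}$$
Both $P(0,1)$ and $P_N(0,1)$ equal $1/2+o_P(n^{-1/2})$.

*Good prediction forces overfitting.* Let $\bar\theta=\sum_sQ(s)\theta_s$. Clipping moves a number $v$ by at most $v^2$. On (15), it follows that
$$1-R(\mu)=\epsilon\bar\theta+O(\epsilon^2)+o_P(1),\qquad1-\mathrm{Ave}_IR(\mu_{I,s})=\epsilon\theta_s+O(\epsilon^2)+o_P(1),$$
uniformly in $s$ and with universal constants. For small $\epsilon$, the event $R(\mu)\le R^\circ+\epsilon/32$ therefore implies $\bar\theta\ge1/16$, outside an event of vanishing probability. Then (15) gives
$$\sqrt n\,(P_N-U)h\ge2\epsilon^2\bar\theta-\epsilon^4-o_P(1)\ge\epsilon^2/16-o_P(1).$$
By (14), $P_Nh-\Delta_{\{1\}}$ is at least of order $d\sqrt n/N\gg N^{-1/2}$.

*The out-of-bag scores do not remove this bias.* Because the rule is shared, $\mu_{-i}=\mu$ on $[d]$. Swapping $i$ for a uniform outside row turns a uniform row set containing $i$ into a uniform row set avoiding it. This changes $S_{I,s}$ by at most $2/\sqrt n$. Hence $|\mu_{-i}(0)-\mu(0)|\le2\sqrt n/N$, and $\bar\Delta_{\{1\}}-P_Nh=O(N^{-1/2})$.

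Taking $c=\epsilon/32\le1/8$ proves both parts. ∎

### B.4 Proofs of Key Lemmas

#### B.4.1 Proof of Lemma 1

Let $\hat p$ and $p^*$ be the two minimizers. Put
$$v_k=P(f_k-f^*)^2,\qquad b_k(p)=b(p_k,p_k^*),\qquad B(p)=\sum_kv_kb_k(p).$$
By (5), $\sum_kb_k(p)\le2$. We write $\mathcal O$ for any nonnegative random variable with $\|\mathcal O\|_t\le CtD/r$ for all $t\ge1$. In the next two lemmas, $C$ may also depend on the fixed numbers $C_0,\eta>0$.

**Lemma 4.** *Suppose $|g_k|\le C_0|f_k-f^*|$ pointwise, and let $\xi_k=(\hat P-P)g_k$. The $g_k$ may also depend on an independent random sign attached to each observation. Then*

*(i) $\max_k\{|\xi_k|-\eta v_k\}\le\mathcal O$;*

*(ii) $\sup_p\big\{\big|\sum_k(p_k-p_k^*)\xi_k\big|-\eta B(p)\big\}\le\mathcal O$.*

**Lemma 5.** *For $\psi$ as in Lemma 1,*
$$\sup_p\big\{|(\hat P-P)(\psi(f_p)-\psi(f^*))|-B(p)\big\}\le\mathcal O.$$

Let $\delta=\hat f-f^*$ and $\hat v_k=\hat P(f_k-f^*)^2$. Apply (7) with $\nu=\hat P$, $q=p^*$, and $p=\hat p$. Its left side is nonpositive. Subtracting (8) for $\nu=P$ and using $s(\hat p)\ge1$ gives
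$$a\sum_k\hat v_kb_k(\hat p)+a\hat P\delta^2\le\Big|\sum_k(\hat p_k-p_k^*)(\hat P-P)g_k^{p^*}\Big|.$$
Since $|g_k^{p^*}|\le(A+4a)|f_k-f^*|$, Lemma 4(ii) bounds the right side by $aB(\hat p)/4+\mathcal O$. Lemma 4(i) gives $\hat v_k\ge v_k/2-\mathcal O$ simultaneously in $k$. So the first term on the left is at least $aB(\hat p)/2-\mathcal O$. We obtain
$$B(\hat p)+\hat P\delta^2\le\mathcal O.\tag{16}$$

Part (b) follows from (16) and Lemma 5. Taking $\psi(z,u)=(u-f^*(x))^2/4$ in (b), and using (16) again, gives (a).

For (c), let $k$ minimize $R(f_k)$, and write
$$R(\hat f)-R(f_k)=\hat P\{\ell(\hat f)-\ell(f_k)\}-(\hat P-P)\{\ell(\hat f)-\ell(f^*)\}+(\hat P-P)\{\ell(f_k)-\ell(f^*)\}.$$
By (9), the first term is at most
$$-a\hat P(f_k-\hat f)^2\le-a\hat v_k/2+a\hat P\delta^2\le-av_k/4+\mathcal O.$$
The second is at most $\mathcal O$ by (b). The third is at most $av_k/4+\mathcal O$ by Lemma 4(i). ∎

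#### B.4.2 Proof of Lemma 2

All quantities vanish when $n=0$, so let $n\ge1$.

**Variance.** At each $x$, take the Hoeffding decomposition $f_I-\bar f=\sum_{\emptyset\ne S\subset I}f_{I,S}$. The $S$-component of $f_{-i}$ is
$$(f_{-i})_S=\mathrm{Ave}_{I\not\ni i}\,\mathbb I(S\subset I)f_{I,S}.$$
A uniform row set avoiding $i$ contains $S$ with probability at most $\rho^{|S|}$, where $\rho=n/(N-1)\le2/3$. Cauchy–Schwarz gives
$$\sum_{S\ne\emptyset}|S|\,\mathbb EP(f_{-i})_S^2\le w\max_{j\ge1}j\rho^j\le\frac{2nw}N.\tag{17}$$
The same bound holds for $f$. Since $X_i$ is independent of $f_{-i}$, we get $\mathbb EV\le4nw/N$.

**First moment of $\mathcal E$.** Let $\gamma_i=\ell(f_{-i})-\ell(\bar f)$ and $e_i=\gamma_i(Z_i)-P\gamma_i$. Then
$$\mathcal E=\frac1N\sum_ie_i+\Big\{\frac1N\sum_iR(f_{-i})-R(f)\Big\}.$$
Integrating $e_i$ over $Z_i$ gives zero, so its Hoeffding component $e_{i,S}$ vanishes unless $i\in S$. With $\mathrm{Var}_j$ denoting variance over $Z_j$ alone,
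$$\mathbb E\Big(\sum_ie_i\Big)^2\le\sum_i\sum_S|S|\,\mathbb Ee_{i,S}^2=\sum_i\Big\{\mathbb Ee_i^2+\sum_{j\ne i}\mathbb E\,\mathrm{Var}_j(e_i)\Big\}.$$
Centering over $Z_i$ is an $L^2$ contraction, and the loss is $A$-Lipschitz. Therefore $\mathbb Ee_i^2\le A^2\,\mathbb EP(f_{-i}-\bar f)^2$ and $\mathbb E\,\mathrm{Var}_j(e_i)\le A^2\,\mathbb E\,\mathrm{Var}_j(f_{-i}(X_i))$. By (17), the last display is at most $4A^2nw$.

Since $N^{-1}\sum_if_{-i}=f$, Taylor's theorem places the term in braces in $\mathcal E$ between $0$ and $\frac A{2N}\sum_iP(f_{-i}-f)^2$. For fixed data and $x$,
$$f_{-i}-f=-\frac N{N-n}\mathrm{Cov}_I\big(f_I,\mathbb I(i\in I)\big).$$
The covariance matrix of the $N$ indicators has operator norm $n(N-n)/\{N(N-1)\}\le n/N$. Hence
$$\sum_i(f_{-i}-f)^2\le\frac{4n}N\,\mathrm{Ave}_I(f_I-\bar f)^2.$$
The term in braces thus has mean at most $2Anw/N^2$. Together these bounds give $\mathbb E|\mathcal E|\le C\sqrt{nw}/N$.

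**Higher moments.** As in Hoeffding (1963), each of $f-\bar f$ and $f_{-i}-\bar f$ is an average, over permutations of the rows, of means of $f_I-\bar f$ over at least $N/(4n)$ disjoint row sets. Any such block mean $\bar g$ has independent, centered, bounded summands. So $\|\bar g(x)^2\|_t\le Ctn/N$ for every $x$. The triangle inequality gives $\|V\|_t\le Ctn/N$.

Let $\dot\ell(z)=\ell'(y,\bar f(x))$. Taylor's theorem and (10) give
$$|\mathcal E|\le\big|\mathrm{Ave}_I(P_{I^c}-P)\{\dot\ell\,(f_I-\bar f)\}\big|+AV.$$
For each permutation, reserve $\lceil N/2\rceil$ rows, with empirical measure $\hat P$, and form $\bar g$ from as many disjoint row sets as fit in the rest. The linear term above is the average over permutations of $(\hat P-P)(\dot\ell\bar g)$. Apply (11) conditionally on $\bar g$. Its $L^t$ norm is at most
$$C\big(\sqrt{t\|P\bar g^2\|_t/N}+t/N\big)\le Ct\sqrt n/N.\qquad∎$$

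#### B.4.3 Proof of Lemma 3

Let $\mathcal E^*$ and $V^*$ correspond to the family $(f_I^*)$, to which Lemma 2 applies. Put $\delta_I=\hat f_I-f_I^*$, with averages $\delta$ and $\delta_{-i}$. Jensen's inequality and (10) give
$$W:=\frac1N\sum_i\delta_{-i}(X_i)^2+P\delta^2\le\mathrm{Ave}_I(P_{I^c}+P)\delta_I^2.$$
Let $\dot\ell(z)=\ell'(y,\bar\mu(x))$ and
$$W'=\mathrm{Ave}_I(P_{I^c}-P)(\dot\ell\,\delta_I).$$
Apply Lemma 1(a) and (b) conditionally on the rows in $I$, with $\psi(z,u)=\dot\ell(z)u/A$. This yields $\|W\|_t+\|W'\|_t\le CtD/N$.

For $u,u+v\in[-1,1]$, Assumption 2 implies
$$|\ell(y,u+v)-\ell(y,u)-\dot\ell(z)v|\le A\{v^2+|v|\,|u-\bar\mu(x)|\}.$$
Use this in both the out-of-bag loss and the risk. By (10) and Cauchy–Schwarz,
$$|\mathcal E-\mathcal E^*|\le|W'|+A\big(W+\sqrt{WV^*}\big),\qquad V\le2W+2V^*.$$
Now $\mathbb E\sqrt{WV^*}\le\sqrt{\mathbb EW\,\mathbb EV^*}\le C\sqrt{nwD}/N$, and $\sqrt{WV^*}\le W+V^*$. All three claims follow from Lemma 2. ∎

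### B.5 Proofs of Supporting Lemmas

**Proof of Lemma 4.** Dividing $g_k$ by $\eta$, we may take $\eta=1$. Let $\beta=\max(2C_0,1)$, so that $|g_k|\le\beta$ and $Pg_k^2\le\beta^2v_k$. The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives
$$\mathbb Ee^{\lambda\xi_k}\le\exp(\lambda^2\beta^2v_k/r)\qquad\text{for }|\lambda|\le r/\beta.\tag{18}$$

*(i)* Take $\lambda=\pm r/\beta^2$. A union bound gives
$$\mathbb P\big(\max_k\{|\xi_k|-v_k\}>x\big)\le2Le^{-rx/\beta^2}.$$
The positive part of this maximum therefore has $L^t$ norm at most $C(D+t)/r$.

*(ii)* It suffices to treat the supremum without absolute values, and then apply the result to $-g_k$. That supremum is nonnegative, as $p=p^*$ shows. Fix $t\ge1$ and set
$$u=\beta^2tD/r,\qquad\tau_k=(v_k+2u)/D,\qquad x_k=p_k+1/L,\qquad y_k=p_k^*+1/L.$$
By (5) and $\sum_kb_k(p)\le2$,
$$B(p)+4u\ge\sum_k\tau_k\,\mathrm{kl}(x_k,y_k).$$
Young's inequality states that $x\zeta\le\mathrm{kl}(x,y)+y(e^\zeta-1)$. With $\zeta=(\xi_k-u)/\tau_k$, it gives
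$$(x_k-y_k)\xi_k-\tau_k\,\mathrm{kl}(x_k,y_k)\le x_ku+y_kT_k,\qquad T_k=\tau_k\big(e^{(\xi_k-u)/\tau_k}-1\big)-\xi_k.$$
Since $\sum_kx_k=\sum_ky_k=2$, the supremum is at most $6u+\sum_ky_k(T_k)_+$. The $y_k$ are deterministic, so it remains to show that $\|(T_k)_+\|_t\le Cu$.

Drop the index $k$. We have $2t/\tau\le r/\beta$ and $\beta^2v/r\le\tau u/t$. Thus (18) gives
$$\mathbb Ee^{\lambda\xi}\le\exp(\lambda^2\tau u/t)\qquad\text{for }|\lambda|\le2t/\tau.\tag{19}$$
Also $\beta t/r\le u/D\le\sqrt{\tau u}$, so (11) gives $\|\xi\|_{4t}\le C\sqrt{\tau u}$.

If $\tau\le u$, use $T\le\tau e^{(\xi-u)/\tau}+|\xi|$. By (19), $\|e^{(\xi-u)/\tau}\|_t\le1$. Hence $\|T_+\|_t\le\tau+C\sqrt{\tau u}\le Cu$.

If $\tau>u$, use
$$T\le\tau(e^{\xi/\tau}-1)-\xi\le\frac{\xi^2}{2\tau}e^{|\xi|/\tau}.$$
By (19), $\|e^{|\xi|/\tau}\|_{2t}\le\sqrt2\,e^2$. Cauchy–Schwarz then gives $\|T_+\|_t\le C\|\xi\|_{4t}^2/\tau\le Cu$. ∎

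**Proof of Lemma 5.** Again we may drop the absolute value. Let $\varepsilon_i$ be independent random signs and write $\psi_p=\psi(f_p)-\psi(f^*)$. Symmetrize with an independent copy of the sample, assigning $B/2$ to each copy. This gives
$$\Big\|\sup_p\{(\hat P-P)\psi_p-B(p)\}\Big\|_t\le\Big\|\sup_p\{2\hat P(\varepsilon\psi_p)-B(p)\}\Big\|_t.$$

We use the following contraction inequality (Ledoux and Talagrand, 1991, proof of Theorem 4.12). If $\mathcal T\subset\mathbb R^2$ is bounded, $\varphi$ is $1$-Lipschitz with $\varphi(0)=0$, and $\Phi$ is convex and nondecreasing, then
$$\mathbb E\,\Phi\Big(\sup_{(\alpha_1,\alpha_2)\in\mathcal T}\{\alpha_1+\varepsilon\varphi(\alpha_2)\}\Big)\le\mathbb E\,\Phi\Big(\sup_{(\alpha_1,\alpha_2)\in\mathcal T}\{\alpha_1+\varepsilon\alpha_2\}\Big).$$
Apply it conditionally on the data, one observation at a time, with $\Phi(x)=x_+^t$ and with $-B(p)$ included in $\alpha_1$. This replaces $\psi_p$ by $f_p-f^*$.

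Since $\sum_k\phi(p_k^*)(f_k-f^*)=0$, we have
$$f_p-f^*=\frac1{s(p)}\sum_k\big\{\phi'(p_k^*)(p_k-p_k^*)-b_k(p)\big\}(f_k-f^*).$$
Put $\xi_k=2\hat P\{\varepsilon(f_k-f^*)\}$. As $s(p)\ge1$,
$$2\hat P\{\varepsilon(f_p-f^*)\}\le\Big|\sum_k(p_k-p_k^*)\phi'(p_k^*)\xi_k\Big|+\sum_kb_k(p)|\xi_k|.$$
Uniformly in $p$, the first term is at most $B(p)/2+\mathcal O$ by Lemma 4(ii). The second is at most $B(p)/2+\mathcal O$ by Lemma 4(i) and $\sum_kb_k(p)\le2$. Subtracting $B(p)$ completes the proof. ∎
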